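# ON SHARP CONVERGENCE CONDITIONS FOR THE MIXED SPLITTING METHOD FOR NONSYMMETRIC GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*The mixed splitting method is studied for saddle point problems with positive definite (1,1) part $A$, full rank constraint $B$ and Hermitian positive semidefinite (2,2) part $C$. The method uses splittings $A=\hat M-\hat N$ and $C=\tilde M-\tilde N$, and Beik's convergence theorem requires $P=\hat M+\hat N$ and $Q=\tilde M+\tilde N$ to be symmetric. We remove both symmetry requirements. For each convergent splitting of $A$, we find the exact bound on the relative size of $B$ under which the method converges for all complex $B$, $C$ and all positive definite $Q$ of bounded skewness. Beik's theorem lies in the case where this bound is infinite. For splittings of $A$ that contract in the energy norm, we obtain an explicit condition on four constants, and real problems of order four show that it is best possible. For real problems with at least two constraints, the method converges for every $B$ if and only if $P$ and $Q$ are symmetric positive definite.*

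**Keywords:** Nonsymmetric saddle point problem, mixed splitting, shift-splitting, field of values, convergence.

**MSC2020:** 65F10, 65F08 and 15A60.

## 1. Introduction

We are concerned with the generalized saddle point system

$$\mathcal Au\equiv\begin{pmatrix}A&B^*\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b. \tag{1}$$

Here $A\in\mathbb C^{n\times n}$ has positive definite Hermitian part $H$ and skew-Hermitian part $S$, the matrix $B\in\mathbb C^{m\times n}$ has rank $m\ge1$, and $C$ is Hermitian positive semidefinite. Real systems, such as discrete Oseen equations, are included. Applications and solvers are surveyed in [3].

Building on the shift-splitting of Bai et al. [1], Cao et al. [5, 6] and Salkuyeh et al. [13] examined preconditioners of the form

$$\frac12\begin{pmatrix}P+A&B^*\\-B&Q+C\end{pmatrix} \tag{2}$$

with $P=\alpha I$ and $Q=\beta I$. They showed that the associated iterations converge for all positive parameters.

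Beik [2] introduced the mixed splitting (MS) method, which starts from arbitrary splittings $A=\hat M-\hat N$ and $C=\tilde M-\tilde N$. Its preconditioner is (2) with $P=\hat M+\hat N$ and $Q=\tilde M+\tilde N$. For real data, Theorem 2.1 of [2] gives convergence when $P$ is symmetric positive semidefinite, $\rho(\hat M^{-1}\hat N)<1$, $Q$ is nonsingular, and $\tilde M$ is symmetric positive definite with $\tilde M\succ C$.

Later, Salkuyeh and Rahimian [14] treated symmetric positive definite shifts for rank deficient $B$. Masoudi and Salkuyeh [10, 11] embedded the case of Hermitian positive definite shifts in a two-step scheme, which also allows a non-Hermitian $C$.

Symmetry of $P$ is a strong restriction, since it says that the skew part of $\hat M$ is exactly $S/2$. In general this rules out Gauss–Seidel splittings and incomplete factorizations. If $S\neq0$, it also rules out $\hat M=A$ and every symmetric $\hat M$. Conditional convergence is known for some particular splittings outside this class. For example, Zhou et al. [16] (with $\alpha=\beta$) and Huang et al. [8] considered $C=0$ and

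$$\mathcal P_{GMSS}=\frac12\begin{pmatrix}\alpha I+2H&B^T\\-B&\beta I\end{pmatrix}. \tag{3}$$

We know of no sharp condition for general splittings.

In the present work neither $P$ nor $Q$ has to be Hermitian. Suppose that the Hermitian part $Q_h$ of $Q$ is positive definite. Put $\kappa=\rho(Q_h^{-1}BH^{-1}B^*)$, and let $\sigma$ and $\tau$ be the skewness of $A$ and $Q$, as defined below. To each convergent splitting of $A$ we attach a function $\mu$ such that the MS method converges when $\kappa\mu(\tau)<1$. For every such splitting, this threshold is exact in the worst case over complex $B$, $C$ and $Q$ (Theorem 2.1). Under the hypotheses of [2] one has $\mu(\tau)=0$.

If $\hat M^{-1}\hat N$ has $H$-norm $\delta<1$, we also find the best possible condition in terms of $\delta,\sigma,\tau,\kappa$ (Theorem 2.2). It holds in particular when

$$\frac{1+\delta}{1-\delta}\,\kappa+\sigma\tau\le1. \tag{4}$$

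Finally, for real data with $m\ge2$, we determine all mixed splittings that converge for every $B$ (Theorem 2.3).

Some of our tools come from robust control. Fields of values of frequency responses were used there by Owens [12], and combined gain and phase bounds are studied in [9]. The inequality $\sigma\tau<1$ is a small phase condition in the sense of [7]. Constants like $\kappa$ and $\sigma$ are familiar from the analysis of Uzawa methods [4].

Section 2 contains the convergence results and their proofs. Section 3 applies them to specific splittings and to the Oseen problem, and Section 4 gives concluding remarks.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\rho(X)$ for the spectral radius, and $W(X)=\{z^*Xz:\|z\|=1\}$ for the field of values. We set $X_h=\frac12(X+X^*)$ and $X_s=\frac12(X-X^*)$. The relation $X\succ Y$ ($X\succeq Y$) says that $X-Y$ is Hermitian positive definite (semidefinite). If $X_h\succ0$, the *skewness* of $X$ is

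$$\operatorname{sk}(X)=\|X_h^{-1/2}X_sX_h^{-1/2}\|=\max_{x\ne0}\frac{|\operatorname{Im}x^*Xx|}{\operatorname{Re}x^*Xx}.$$

A matrix is *positive stable* if all its eigenvalues have positive real part. A splitting $K=M-N$ is *convergent* if $M$ is nonsingular and $\rho(M^{-1}N)<1$.

## 2. Main results

The mixed splitting of [2] is

$$\mathcal A=\mathcal P_{MS}-\mathcal Q_{MS}=\begin{pmatrix}\hat M&\frac12B^*\\-\frac12B&\tilde M\end{pmatrix}-\begin{pmatrix}\hat N&-\frac12B^*\\\frac12B&\tilde N\end{pmatrix}. \tag{5}$$

We put $\Omega=\mathcal P_{MS}+\mathcal Q_{MS}=\operatorname{diag}(P,Q)$. A triple $(B,C,Q)$ is called *admissible* if $B$ has full row rank, $C\succeq0$ and $Q_h\succ0$. It determines $\tilde M=\frac12(Q+C)$ and $\tilde N=\frac12(Q-C)$. The constants of the problem are

$$\kappa=\rho(Q_h^{-1}BH^{-1}B^*),\quad \sigma=\operatorname{sk}(A),\quad\tau=\operatorname{sk}(Q),\quad\delta=\|H^{1/2}\hat M^{-1}\hat NH^{-1/2}\|.$$

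**Remark 2.1.** Applying the congruence with $\operatorname{diag}(H^{-1/2},I)$ to (5) changes neither these constants nor the convergence of any of the splittings. It also keeps real data real. Hence we may take $H=I$ in all proofs, and we do so.

**Remark 2.2.** Replace each block $X=X_1+iX_2$ of a complex problem, where $X_1,X_2$ are real, by $\begin{pmatrix}X_1&-X_2\\X_2&X_1\end{pmatrix}$. We call the result the *real form* of the problem. It is unitarily similar to the direct sum of the problem and its complex conjugate. So it has the same four constants, and its mixed splitting is convergent exactly when the original one is.

**The MS iterative method:** Given $u^{(0)}$, compute

$$\mathcal P_{MS}u^{(k+1)}=\mathcal Q_{MS}u^{(k)}+b,\qquad k=0,1,2,\ldots$$

We say that the method *converges* if the splitting (5) is convergent, and that it *fails* otherwise. Nonsingularity of $\mathcal P_{MS}$ is therefore part of each convergence statement. The first lemma is standard.

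**Lemma 2.1.** *A splitting $K=M-N$ is convergent if and only if $M+N$ is nonsingular and $L=(M+N)^{-1}K$ is positive stable.*

*Proof.* If $G=M^{-1}N$ has $\rho(G)<1$, then $M+N=M(I+G)$ is nonsingular and $L=(I+G)^{-1}(I-G)$. If $L$ is positive stable, then $2M=(M+N)(I+L)$ is nonsingular and $G=(I+L)^{-1}(I-L)$. The map $\lambda\mapsto(1-\lambda)/(1+\lambda)$ exchanges the open unit disc and the open right half-plane. □

Suppose that the splitting of $A$ is convergent. By Lemma 2.1, the matrix

$$R(\omega)=H^{1/2}(A+i\omega P)^{-1}H^{1/2}$$

is defined and bounded for $\omega\in\mathbb R$. It is unchanged by the congruence of Remark 2.1. For $t\ge0$, call a pair $(\omega,\zeta)$ *$t$-critical* if $\omega\in\mathbb R\setminus\{0\}$, $\zeta\in W(R(\omega))$ and

$$r(\omega,\zeta):=-\frac{\operatorname{Im}\zeta}{\omega}>0,\qquad \operatorname{Re}\zeta\le t\,|\operatorname{Im}\zeta|.$$

Define

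$$\mu(t)=\sup\{r(\omega,\zeta):(\omega,\zeta)\text{ is $t$-critical}\}\in[0,\infty], \tag{6}$$

with $\mu(t)=0$ if there is no such pair. The function $\mu$ is nondecreasing and depends only on the splitting of $A$.

**Lemma 2.2.** *Let $H=I$, and let the splitting of $A$ be convergent. For an admissible triple consider the condition*

$$\big(BR(\omega)B^*+C+i\omega Q\big)y=0\quad\text{for some real }\omega\ne0\text{ and some }y\neq0. \tag{7}$$

*If (7) holds, then the MS method fails. If the method fails, then (7) holds for the triple $(\varepsilon B,\,C+(1-\varepsilon)I,\,Q)$ with some $\varepsilon\in(0,1]$.*

*Proof.* The matrix in (7) is the Schur complement of $A+i\omega P$ in $\mathcal A+i\omega\Omega$. At $\omega=0$ it is nonsingular, because its Hermitian part is positive definite. Since $\Omega$ is nonsingular, (7) holds exactly when $\Omega^{-1}\mathcal A$ has an eigenvalue on the imaginary axis. Lemma 2.1 now gives the first claim.

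Let $\mathcal A_\varepsilon$ be the coefficient matrix of the modified triple. Then

$$\Omega^{-1}\mathcal A_0=\operatorname{diag}\big(P^{-1}A,\;Q^{-1}(C+I)\big).$$

The first block is positive stable by Lemma 2.1. So is the second, since its eigenpairs satisfy $1/\lambda=y^*Qy/y^*(C+I)y$. If $\Omega^{-1}\mathcal A_1$ is not positive stable, continuity of the eigenvalues gives an $\varepsilon\in(0,1]$ for which $\Omega^{-1}\mathcal A_\varepsilon$ has an eigenvalue on the imaginary axis. □

**Theorem 2.1.** *Let the splitting $A=\hat M-\hat N$ be convergent.*

*(a) The MS method converges for every admissible triple with $\kappa\,\mu(\tau)<1$.*

*(b) Let $\kappa_0>0$ and $\tau_0\ge0$ satisfy $\kappa_0\,\mu(\tau_0)>1$. For each $m$ with $1\le m\le n$, the method fails for some complex admissible triple with $\kappa<\kappa_0$ and $\tau\le\tau_0$.*

*(c) If $A=I_j\otimes A_0$ and $\hat M=I_j\otimes\hat M_0$ are real and $j\ge2$, then the triple in (b) can be chosen real, with $m=2$.*

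*Proof.* (a) The modified triples of Lemma 2.2 have constants $\varepsilon^2\kappa$ and $\tau$. So it suffices to show that (7) implies $\kappa\mu(\tau)\ge1$.

Scale $y$ so that $z=B^*y$ is a unit vector. Put $\zeta=z^*R(\omega)z$ and $y^*Qy=r+iq$ with $r,q$ real. Then $r>0$, $|q|\le\tau r$ and $1=y^*BB^*y\le\kappa r$. Multiplying (7) by $y^*$ gives

$$\operatorname{Im}\zeta=-\omega r,\qquad\operatorname{Re}\zeta=\omega q-y^*Cy\le\tau|\operatorname{Im}\zeta|.$$

Thus $(\omega,\zeta)$ is $\tau$-critical, and $\mu(\tau)\ge r\ge1/\kappa$.

(b) Take a $\tau_0$-critical pair with $r=r(\omega,\zeta)>1/\kappa_0$, and write $\zeta=z^*R(\omega)z$ with $\|z\|=1$. For $m=1$ set

$$B=z^*,\qquad C=\tau_0|\omega|r-\operatorname{Re}\zeta\ge0,\qquad Q=r(1+i\tau_0\operatorname{sign}\omega).$$

Then $\kappa=1/r$, $\tau=\tau_0$ and $\zeta+C+i\omega Q=0$, which is (7).

For $m>1$, multiply the scalars $C$ and $Q$ by $I_m$, and append to $B$ any $m-1$ independent rows that annihilate $R(\omega)z$. The new $B$ has full row rank, because $z^*R(\omega)z\ne0$. Condition (7) holds with $y$ the first coordinate vector. If the added rows are small enough, then $\kappa<\kappa_0$.

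(c) Here $R(\omega)=I_j\otimes R_0(\omega)$. The field of values is convex, so $W(R(\omega))=W(R_0(\omega))$, and the splittings of $A$ and $A_0$ have the same function $\mu$. Apply (b) to $A_0$ with $m=1$ and pass to the real form. Its (1,1)-block is $I_2\otimes A_0$, split by $I_2\otimes\hat M_0$. If $j>2$, fill $B$ with zero columns. □

**Remark 2.3.** The hypothesis on the splitting of $A$ cannot be dropped when $m<n$. If it is violated, Lemma 2.1 gives $x\ne0$ such that either $Px=0$, or $Ax=\lambda Px$ with $\operatorname{Re}\lambda\le0$. Whenever $Bx=0$, the vector $u=(x^T,0)^T$ then satisfies $\Omega u=0$ or $\mathcal Au=\lambda\Omega u$, and the method fails.

Hence, for fixed $m<n$, *the MS method converges for all complex admissible triples with $\kappa<\kappa_0$ and $\tau\le\tau_0$ if and only if the splitting of $A$ is convergent and $\kappa_0\mu(\tau_0)\le1$.*

We next describe the critical pairs in another way. Let $H=I$ and $F=A+i\omega P$. For a unit vector $x$, define real numbers $s,p,q$ by $x^*Ax=1+is$ and $x^*Px=p+iq$. Taking $z=Fx/\|Fx\|$, we see that the points of $W(R(\omega))$ are

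$$\zeta=\frac{(1-\omega q)-i(s+\omega p)}{\|Fx\|^2}.$$

The pair $(\omega,\zeta)$ is therefore $t$-critical exactly when

$$k:=\omega(s+\omega p)>0\quad\text{and}\quad1-\omega q\le t|s+\omega p|. \tag{8}$$

In that case, since $\|Fx\|\ge|s+\omega p|$,

$$r(\omega,\zeta)=\frac{s+\omega p}{\omega\|Fx\|^2}\le\frac1k. \tag{9}$$

Note also that

$$Ax=\lambda Px\quad\Longrightarrow\quad\operatorname{Re}\frac1\lambda=\frac{p+sq}{1+s^2}. \tag{10}$$

**Proposition 2.1.** *Let the splitting of $A$ be convergent. Then $\mu(t)<\infty$ if $\sigma t<1$, and $\mu(t)=\infty$ if $\sigma t>1$. Moreover, $\mu(t)=0$ if and only if $t=0$ and $P$ is Hermitian.*

*Proof.* Since $|s|\le\sigma$, (8) gives $1-\sigma t\le|\omega|(1+t)\|P\|$. If $\sigma t<1$, then $|\omega|$ is bounded away from zero on critical pairs. As $R$ is bounded, $\mu(t)<\infty$.

If $\sigma t>1$, choose $x$ with $|s|=\sigma$ and let $\omega\to0$ with the sign of $s$. Then (8) eventually holds, and $r(\omega,\zeta)\to\infty$ by the equality in (9).

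If $t=0$ and $P=P^*$, then $q=0$ for all $x$, so (8) is impossible. For the converse, let $x$ be a unit eigenvector of $P^{-1}A$. By (10), $p+sq>0$. If $P\ne P^*$, then $q\neq0$ on a dense set of unit vectors, so after a small change of $x$ we have both $p+sq>0$ and $q\ne0$. Then $\omega=1/q$ satisfies (8), with $k=(p+sq)/q^2$. If $P=P^*$ and $t>0$, then $p>0$ and (8) holds for large $\omega$. □

**Remark 2.4.** The hypotheses of [2, Theorem 2.1] give $P=P^T$ and $Q=2\tilde M-C\succ0$. Hence $\tau=0$ and $\mu(0)=0$, and that theorem is a special case of Theorem 2.1(a). Furthermore, $\mu(0)$ is always finite. So *every* convergent splitting of $A$ gives a convergent MS method once $\tilde M$ is Hermitian and

$$2\tilde M\succ C+\mu(0)\,BH^{-1}B^*.$$

We now bound $\mu$ in terms of $\delta$. For $0\le\delta<1$ put $d=(1+\delta)/(1-\delta)$ and

$$\Phi_\delta(\theta)=\max_{1/d\le\xi\le d}\left\{\sqrt\xi\,\sin\theta+\sqrt{d+d^{-1}-\xi-\xi^{-1}}\,\cos\theta\right\}. \tag{11}$$

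The set $\mathcal D=\{(1+\eta)/(1-\eta):|\eta|\le\delta\}$ is the closed disc with diameter $[1/d,d]$. Its points with real part $\xi$ are those with $(\operatorname{Im}w)^2\le\xi(d+d^{-1}-\xi-\xi^{-1})$. Consequently

$$\Phi_\delta(\theta)=\max_{w\in\mathcal D}\frac{\operatorname{Im}(e^{i\theta}w)}{\sqrt{\operatorname{Re}w}},\qquad|\theta|\le\frac\pi2. \tag{12}$$

**Lemma 2.3.** *The function $\Phi_\delta$ is nondecreasing on $[-\pi/2,\pi/2]$, and $\Phi_\delta(\theta)<\Phi_\delta(\pi/2)=\sqrt d$ for $|\theta|<\pi/2$.*

*Proof.* The expression in braces in (11) equals $\ell(\xi)\cos(\alpha(\xi)-\theta)$. Here $\ell(\xi)=\sqrt{d+d^{-1}-\xi^{-1}}$ is strictly increasing with $\ell(d)=\sqrt d$, and $\alpha(\xi)\in(0,\pi/2]$ is continuous with $\alpha(d)=\pi/2$. The expression is at most $\sqrt d$, with equality only for $\xi=d$ and $\theta=\pi/2$. This proves the second claim.

Let $\theta<\theta'$, and let $\xi$ be a maximizer for $\theta$. If $\alpha(\xi)\ge\theta'$, then $\cos(\alpha(\xi)-\theta')\ge\cos(\alpha(\xi)-\theta)$. Otherwise $\alpha(\xi')=\theta'$ for some $\xi'\in(\xi,d]$, and $\Phi_\delta(\theta')\ge\ell(\xi')\ge\ell(\xi)$. In both cases $\Phi_\delta(\theta')\ge\Phi_\delta(\theta)$. □

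**Theorem 2.2.** *Let $\hat M$ be nonsingular with $\delta<1$, and let $(B,C,Q)$ be admissible. The MS method converges if*

$$\kappa\,\Phi_\delta(\arctan\sigma+\arctan\tau)^2+\sigma\tau<1, \tag{13}$$

*and in particular if (4) holds.*

*Conversely, let $\delta\in[0,1)$, $\sigma,\tau\ge0$ and $\kappa>0$ be any numbers that violate (13). Then the method fails for a real problem with $m=n=2$ and $C=0$ whose four constants do not exceed these numbers.*

*Proof.* Put $\vartheta=\arctan\sigma+\arctan\tau$. Each of (4) and (13) implies $\sigma\tau<1$, that is, $\vartheta<\pi/2$. Hence (4) implies (13) by Lemma 2.3. By Theorem 2.1(a), the first assertion will follow from

$$\mu(\tau)\le\frac{\Phi_\delta(\vartheta)^2}{1-\sigma\tau}. \tag{14}$$

Let $(\omega,\zeta)$ be $\tau$-critical, with $\zeta=z^*R(\omega)z$, $\|z\|=1$ and $r=r(\omega,\zeta)$. After conjugating all the data if necessary, we have $\omega>0$. The idea is to move $\zeta$ to a critical point of a scalar problem without decreasing $r$.

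Let $G=\hat M^{-1}\hat N$, so that $\|G\|=\delta$ and $P=A(I-G)^{-1}(I+G)$. Then

$$R(\omega)=\phi(G)A^{-1},\qquad\phi(\eta)=\Big(1+i\omega\frac{1+\eta}{1-\eta}\Big)^{-1}.$$

The function $\phi$ maps the disc $|\eta|\le\delta$ onto $\{1/(1+i\omega w):w\in\mathcal D\}$. This is the closed disc with center and radius

$$c=\frac{1-\frac{i\omega}2(d+d^{-1})}{1+\omega^2},\qquad\varrho=\frac{\omega(d-d^{-1})}{2(1+\omega^2)}.$$

Von Neumann's inequality [15] states that $\|h(G)\|\le\max_{|\eta|\le\|G\|}|h(\eta)|$ for every rational function $h$ without poles in that disc. With $h=\phi-c$ it gives $\|\phi(G)-cI\|\le\varrho$. Thus $v=A^{-1}z$ satisfies

$$|\zeta-c\,z^*v|\le\varrho\|v\|. \tag{15}$$

Since $\operatorname{Re}z^*v=\|v\|^2$, we can write $\|v\|=\cos\psi$ with $0\le\psi<\pi/2$. Then $\|Sv\|^2=\|z-v\|^2=\sin^2\psi$, so $\tan\psi\le\sigma$. Also $|z^*v|\le\cos\psi$, so $\operatorname{Im}z^*v\ge-\sin\psi\cos\psi$. Therefore

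$$z^*v=e^{-i\psi}\cos\psi+i\beta\qquad\text{with }\beta\ge0.$$

Set $\zeta'=\zeta-i\beta c$. By (15), $|\zeta'-ce^{-i\psi}\cos\psi|\le\varrho\cos\psi$. Hence

$$\zeta'=\frac{e^{-i\psi}\cos\psi}{1+i\omega w}\qquad\text{for some }w\in\mathcal D.$$

The number $ic$ has positive real and imaginary parts. So $\operatorname{Im}\zeta'\le-\omega r$ and $\operatorname{Re}\zeta'\le\operatorname{Re}\zeta\le\tau\omega r$. It follows that

$$\zeta'=-i\omega r'(1+i\tan\chi)\qquad\text{with }r'\ge r,\quad-\frac\pi2<\chi\le\arctan\tau.$$

Put $\theta=\psi+\chi\in(-\pi/2,\vartheta]$. Equating the two expressions for $\zeta'$ yields

$$r'(\omega^2w-i\omega)=e^{-i\theta}\cos\psi\cos\chi. \tag{16}$$

The real part of (16) reads $r'\omega^2\operatorname{Re}w=\cos\theta\cos\psi\cos\chi$. Multiplying (16) by $e^{i\theta}$ and taking imaginary parts gives $\omega\operatorname{Im}(e^{i\theta}w)=\cos\theta>0$. Eliminating $\omega$, we obtain

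$$r\le r'=\frac{1}{1-\tan\psi\tan\chi}\cdot\frac{\big(\operatorname{Im}(e^{i\theta}w)\big)^2}{\operatorname{Re}w}.$$

Here $\tan\psi\tan\chi\le\sigma\tau$. By (12) and Lemma 2.3, $0<\operatorname{Im}(e^{i\theta}w)/\sqrt{\operatorname{Re}w}\le\Phi_\delta(\vartheta)$. This proves (14).

For the converse we may assume $\sigma\tau<1$. Indeed, if $\sigma\tau\ge1$, replace $\tau$ by a number slightly below $1/\sigma$. The left side of (13) is then close to $\kappa d+1$, so (13) is still violated.

Now $r=\Phi_\delta(\vartheta)^2/(1-\sigma\tau)$ satisfies $r\ge1/\kappa>0$. Let $w$ attain the maximum in (12) at $\theta=\vartheta$, and take the scalar data

$$A=1+i\sigma,\quad P=Aw,\quad B=1,\quad C=0,\quad Q=r(1+i\tau).$$

Their constants are $1/r\le\kappa$, $\sigma$, $\tau$ and $|(w-1)/(w+1)|\le\delta$.

For $\omega=\cos\vartheta/\operatorname{Im}(e^{i\vartheta}w)$, the number $a=e^{i\vartheta}(\omega^2w-i\omega)$ is real. Taking the real part of $ae^{-i\vartheta}$ gives $a\cos\vartheta=\omega^2\operatorname{Re}w$, so $a=\cos\vartheta/\Phi_\delta(\vartheta)^2$. Since $(1+i\sigma)(1+i\tau)=e^{i\vartheta}(1-\sigma\tau)/\cos\vartheta$, we get

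$$\det(\mathcal A+i\omega\Omega)=1-\frac{ra(1-\sigma\tau)}{\cos\vartheta}=0.$$

By Lemma 2.1 the method fails, and it also fails for the real form of this problem. □

The next condition does not require $\delta<1$. For a chosen $\gamma$, it is a single test of positive definiteness.

**Proposition 2.2.** *Let $\kappa_0>0$, and suppose that for some $\gamma>0$*

$$4\gamma P_h\succ\big(S-(\gamma+\kappa_0)P_s\big)^*H^{-1}\big(S-(\gamma+\kappa_0)P_s\big). \tag{17}$$

*Then the splitting of $A$ is convergent and $\kappa_0\mu(0)<1$. Hence the MS method converges for all admissible triples with $Q=Q^*$ and $\kappa\le\kappa_0$. If $\hat M$ is Hermitian, these conclusions hold whenever*

$$2\hat M\succ H+(1+\kappa_0)S^*H^{-1}S. \tag{18}$$

*Proof.* Inequality (17) remains true with a slightly larger number $\kappa_1$ in place of $\kappa_0$. For each unit vector $x$, the Cauchy–Schwarz inequality then gives

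$$4\gamma p>\big(\gamma q+(\kappa_1q-s)\big)^2\ge4\gamma q(\kappa_1q-s).$$

Thus $p>0$ and $p+sq>\kappa_1q^2$. So $P$ is nonsingular, and the splitting is convergent by (10) and Lemma 2.1.

If (8) holds with $t=0$, then $a=\omega q\ge1$ and $k=a(sq+ap)/q^2>\kappa_1$. By (9), $\mu(0)\le1/\kappa_1<1/\kappa_0$.

For Hermitian $\hat M$ we have $P_h=2\hat M-H$ and $P_s=-S$. Then (17) with $\gamma=1+\kappa_0$ is (18). □

Theorem 2.1(a) covers real problems, but the counterexamples in part (b) may be complex. The last two results give exact statements for general real splittings of $A$.

**Proposition 2.3.** *Let $A=\hat M-\hat N$ be a real convergent splitting, let $\kappa_0>0$, and put $T(\omega)=-R(\omega)-i\omega\kappa_0^{-1}I$. The MS method fails for some real admissible triple, of some size $m$, with $Q=Q^T$ and $\kappa\le\kappa_0$ if and only if there are $\omega>0$ and $0\ne z\in\mathbb C^n$ such that*

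$$z^*T(\omega)z=a_1+ia_2,\qquad a_1,a_2\ge0,\qquad|z^TT(\omega)z|\le a_1+a_2. \tag{19}$$

*Proof.* With $Y=\omega(Q-\kappa_0^{-1}BB^T)$, the equation in (7) reads

$$BT(\omega)B^Ty=(C+iY)y. \tag{20}$$

Suppose that the method fails. By Lemma 2.2, (20) holds for some real admissible triple with $Q=Q^T$ and $\kappa\le\kappa_0$. By conjugation we may take $\omega>0$, and then $Y\succeq0$. Every real $X\succeq0$ satisfies $|y^TXy|\le y^*Xy$. Hence (19) holds with $z=B^Ty$, $a_1=y^*Cy$ and $a_2=y^*Yy$.

Conversely, assume (19). Let the rows of $B$ be a real orthonormal basis of the span of $\operatorname{Re}z$ and $\operatorname{Im}z$. Then $m\le2$, and $y=Bz$ satisfies $B^Ty=z$. It suffices to find real $C,Y\succeq0$ satisfying (20), because the triple $(B,\,C,\,\kappa_0^{-1}I+Y/\omega)$ then satisfies (7) and has $\kappa\le\kappa_0$.

If $m=1$, take $C=a_1/|y|^2$ and $Y=a_2/|y|^2$. If $m=2$, write $z^TT(\omega)z=c_1+ic_2$ with complex $c_j$ such that $|c_j|\le a_j$. Let $C$ (for $j=1$) and $Y$ (for $j=2$) be the real symmetric matrices whose bilinear forms, in the basis $\operatorname{Re}y,\operatorname{Im}y$ of $\mathbb R^2$, are

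$$\frac12\begin{pmatrix}a_j+\operatorname{Re}c_j&\operatorname{Im}c_j\\\operatorname{Im}c_j&a_j-\operatorname{Re}c_j\end{pmatrix}\succeq0.$$

Then $y^*Cy=a_1$, $y^TCy=c_1$, $y^*Yy=a_2$ and $y^TYy=c_2$. So the two sides of (20) agree after multiplication by $y^*$ and by $y^T$. Since $y$ and $\bar y$ span $\mathbb C^2$, (20) follows. □

**Theorem 2.3.** *Let $2\le m\le n$. Let $A$ and $C$ be real, with $H\succ0$ and $C\succeq0$, and let their splittings be arbitrary real ones. The MS method converges for every real $B$ of rank $m$ if and only if $P$ and $Q$ are both symmetric positive definite.*

*Proof.* Sufficiency is known (compare [2, Remark 2.5] and [10]). It also follows from (10), Proposition 2.1 and Theorem 2.1(a).

Assume convergence for every $B$. By Lemma 2.1, $U=P^{-1}$ and $V=Q^{-1}$ exist and $\Omega^{-1}\mathcal A$ is positive stable. Replace $B$ by $tB$, divide by $t$ and let $t\to\infty$. We find that

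$$L=\begin{pmatrix}0&UB^T\\-VB&0\end{pmatrix}$$

has its spectrum in the closed right half-plane. As $L$ is similar to $-L$, this spectrum is purely imaginary. Hence the diagonal block $VBUB^T$ of $-L^2$ has its spectrum in $[0,\infty)$. By continuity this holds for real $B$ of any rank. Taking $B=YX^T$, we conclude that

$$(Y^TVY)(X^TUX)\ \text{ has real nonnegative eigenvalues} \tag{21}$$

for all $X\in\mathbb R^{n\times2}$ and $Y\in\mathbb R^{m\times2}$.

We claim that the polynomial $\det(X^TUX)$ is not identically zero. Otherwise $\varphi(x)=x^TUx$ satisfies $\varphi(x)\varphi(x')=(x^TUx')(x'^TUx)$ for all real $x,x'$. If $\varphi\equiv0$, then $U$ is skew-symmetric and this identity gives $U=0$, which is impossible. If $\varphi\not\equiv0$, then $\varphi$ vanishes on the hyperplane $(U^Tx)^\perp$ for every $x$ in a nonempty open set. These are infinitely many hyperplanes, whereas a nonzero quadratic form vanishes on at most two. This proves the claim. So $X^TUX$ is nonsingular for a dense set of $X$, and likewise $Y^TVY$ is nonsingular for a dense set of $Y$.

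Fix such $X$ and $Y$. After multiplying them on the right by orthogonal matrices, we have

$$X^TUX=\begin{pmatrix}u_1&u_0\\-u_0&u_2\end{pmatrix},\qquad Y^TVY=\begin{pmatrix}v_1&v_0\\-v_0&v_2\end{pmatrix}.$$

By (21), $\Delta=(u_1u_2+u_0^2)(v_1v_2+v_0^2)$ is positive. Also by (21), the trace of the product is at least twice the square root of its determinant. Apply this with $X\operatorname{diag}(t_1,\pm t_2)$ in place of $X$ and average over the two signs. This gives

$$u_1v_1t_1^2+u_2v_2t_2^2\ge2|t_1t_2|\sqrt\Delta\qquad(t_1,t_2\in\mathbb R).$$

Therefore $u_1v_1>0$, $u_2v_2>0$ and $u_1u_2v_1v_2\ge\Delta$. Interchanging the columns of $X$ gives $u_2v_1>0$ as well. So $u_1,u_2,v_1,v_2$ have the same sign, and the inequality $u_1u_2v_1v_2\ge\Delta$ forces $u_0=v_0=0$.

Thus $X^TUX$ and $Y^TVY$ are symmetric and definite with a common sign. This sign is independent of $X$ and $Y$, since they were chosen independently. By density and nonsingularity, $U$ and $V$ are symmetric and definite with that sign. The sign is positive, because

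$$0<\operatorname{tr}(\Omega^{-1}\mathcal A)=\operatorname{tr}(UH)+\operatorname{tr}(VC).\qquad\square$$

**Remark 2.5.** The assumption $m\ge2$ is needed. Let $m=1$, let $P=A$ be real and nonsymmetric, and let $Q>0$. Every eigenvalue of $\Omega^{-1}\mathcal A$ is then $1$ or a root of $Q\lambda^2-(Q+C)\lambda+C+BA^{-1}B^T$. These roots have positive real part for every real $B\ne0$.

## 3. Examples

The values in this section come from exact calculation, and no machine experiments are reported. Table 1 lists cases in which the condition of Theorem 2.2 has a simple form.

**Table 1.** Exact ranges of $\kappa$ that guarantee convergence for all problems with the given bounds

| Constants | Range of $\kappa$ |
|---|---|
| $\sigma=\tau=0$, $0<\delta<1$ | $\kappa<(1-\delta^2)/(4\delta^2)$ |
| $\delta=\tau=0$, $\sigma>0$ | $\kappa<1+\sigma^{-2}$ |
| $\delta=0$, $\sigma\tau<1$, $\sigma+\tau>0$ | $\kappa<(1-\sigma\tau)(1+\sigma^2)(1+\tau^2)/(\sigma+\tau)^2$ |
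| $\tau=0$, $\delta<1$, $\sigma$ unrestricted | $\kappa\le(1-\delta)/(1+\delta)$ |

**Example 3.1.** Let

$$A=\hat M=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\quad\hat N=0,\quad B=\sqrt\kappa\,I,\quad C=0,\quad\tilde M=\tilde N=\tfrac12I.$$

All hypotheses of [2, Theorem 2.1] hold except the symmetry of $P$. Here $\delta=\tau=0$ and $\sigma=1$, so the method converges for $\kappa<2$. For $\kappa=2$ the matrix $\mathcal A+i\Omega$ is singular, and the iteration matrix has the eigenvalues $\pm i$.

**Example 3.2.** If $\hat M\succ0$ and $\tilde M\succ0$, a system with $\mathcal P_{MS}$ reduces to one with $\hat M+\frac14B^*\tilde M^{-1}B$. This matrix is Hermitian positive definite even when $A$ is not Hermitian. For the preconditioner (3) with $\beta>0$, condition (18) gives convergence whenever

$$\alpha I+H\succ\big(1+\beta^{-1}\rho(BH^{-1}B^T)\big)S^TH^{-1}S.$$

For $\hat M=\alpha H$ with $\sigma>0$ and $2\alpha>1+\sigma^2$, the threshold is known exactly:

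$$\mu(0)=\frac{\sigma^2}{2\alpha-1-\sigma^2}.$$

The upper bound follows from (18). For the lower bound, take $H=I$ and a unit eigenvector $x$ of $S$ with $|s|=\sigma$. Then $p=2\alpha-1$ and $q=-s$. The choice $\omega=1/q$ satisfies (8) and gives equality in (9).

**Example 3.3.** Consider the Oseen problem

$$-\nu\Delta\mathbf w+(\mathbf v\cdot\nabla)\mathbf w+\nabla p=\mathbf f,\qquad\nabla\cdot\mathbf w=0,$$

with Dirichlet boundary conditions. Use conforming velocity elements, the skew-symmetric form of the convection term, and a pressure space for which $B$ has full row rank. Let $M_p$ be the pressure mass matrix. Since $\|\nabla\cdot\mathbf w\|_{L^2}\le\|\nabla\mathbf w\|_{L^2}$ for fields vanishing on the boundary, $BH^{-1}B^T\preceq\nu^{-1}M_p$.

Take any splitting of $A$ with $\delta\le\delta_0<1$, and set

$$\tilde M=\frac12\Big(C+\frac{1+\delta_0}{\nu(1-\delta_0)}M_p\Big).$$

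Then $\tau=0$ and (4) holds. The MS method therefore converges, with no further condition on the mesh, the viscosity or the field $\mathbf v$. The matrix $A$ here consists of identical diagonal blocks, one for each velocity component. If these blocks are split alike, the splitting has the structure of Theorem 2.1(c).

## 4. Conclusions

The convergence theorem of [2] has been extended to mixed splittings in which neither $\hat M+\hat N$ nor $\tilde M+\tilde N$ is symmetric, provided that the latter has positive definite Hermitian part. For each convergent splitting of $A$, the exact worst-case threshold for $\kappa$ over complex data is $1/\mu(\tau)$. For splittings that contract in the $H$-norm, (13) is the best possible condition on the four constants, for real as well as complex data. For real data with $m\ge2$, some restriction on $B$ is unavoidable unless both sums are symmetric positive definite.

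The thresholds are sharp over classes of problems, so an individual problem may converge beyond them. Rates of convergence and the behavior of preconditioned Krylov methods for these more general splittings remain to be studied.
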